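\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\tx}{\tilde x}
\newcommand{\cH}{{\cal H}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cO}{{\cal O}}
\newcommand{\algrule}{\noindent\rule[0.5ex]{\columnwidth}{1pt}}

\begin{document}
\title{Optimal Stationarity Rates under Average Curvature\\ for Nonconvex Composite Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang and Monteiro bound the stationarity residual of their AC-FISTA method for minimizing $f+h$ by means of an average of observed curvatures. Their bound assumes that few iterations are bad, requires $h$ to be convex with a bounded domain, and has suboptimal order. Bounds of optimal order are known for other methods, but they involve worst-case curvature constants. This paper presents a parameter-free accelerated method whose rate has optimal order and depends only on averages, of both the upper and the lower curvature. A fixed small fraction of the observed upper-Lipschitz curvatures can be arbitrarily large without affecting the rate. The lower curvature is that of the sum $f+h$, rather than that of $f$. The main theorem assumes no bound on the number of bad iterations, no bounded domain, no Lipschitz constant and no convexity of $h$. The analysis also gives accelerated worst-case bounds for nonconvex constraint sets of positive reach, where the objective is not weakly convex.
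\end{abstract}

\section{Introduction}

This paper is concerned with finding approximate stationary points of the composite problem
\begin{equation}\label{eq:prob}
\phi_*:=\inf\{\phi(z):=f(z)+h(z): z\in\R^n\},
\end{equation}
where $f$ is differentiable and $h$ is proper and lower semicontinuous. Neither function has to be convex. An accelerated composite gradient (ACG) method accesses $h$ through resolvent evaluations
\begin{equation}\label{eq:prox}
y(\tx;M)\in\mathop{\rm Argmin}_{u\in\R^n}\Big\{\ell_f(u;\tx)+h(u)+\frac M2\|u-\tx\|^2\Big\},
\end{equation}
where $\ell_f(u;\tx):=f(\tx)+\inner{\nabla f(\tx)}{u-\tx}$. Each evaluation $y=y(\tx;M)$ reveals an upper, a Lipschitz and an upper-Lipschitz curvature, namely,
\begin{equation}\label{eq:curv}
{\cal C}(y;\tx):=\frac{2[f(y)-\ell_f(y;\tx)]}{\|y-\tx\|^2},\qquad
{\cal L}(y;\tx):=\frac{\|\nabla f(y)-\nabla f(\tx)\|}{\|y-\tx\|},\qquad
\tilde{\cal C}:=\max\{{\cal C},{\cal L}\}.
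\end{equation}
These numbers can be much smaller than a global Lipschitz constant $L$ of $\nabla f$. It is therefore natural to look for convergence rates that depend on their typical size.

Liang and Monteiro obtained such rates for the AC-ACG method \cite{LM21} and the AC-FISTA method \cite{LM23}. They assume that $h$ is convex, that its domain has finite diameter $D$, and that $\nabla f$ is Lipschitz continuous. Let $\bar m$ be the weak convexity modulus of $f$, and let $d_0$ be the initial distance to the optimal set. Theorem 2.2 of \cite{LM23} bounds the smallest stationarity residual after $k$ iterations by an expression which is at least a constant times
\begin{equation}\label{eq:old}
\frac{\Lambda d_0}{k^{3/2}}+\frac{\sqrt{\bar m\Lambda}\,D}{k}+\frac{\sqrt{\bar m\Lambda}\,D}{\sqrt k}.
\end{equation}
Here $\Lambda$ is the sum of an averaged upper curvature and an averaged Lipschitz curvature. The theorem is conditional on ``Condition A'', which says that eventually at most one third of the iterations fail a curvature test.

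The order of \eqref{eq:old} is not optimal. If $\Delta$ denotes the initial objective gap, then the best worst-case complexity for reaching a residual $\hat\rho$ has leading term $\sqrt{L\bar m}\,\min\{\Delta,\bar md_0^2\}/\hat\rho^2$ \cite{KMM}; see also \cite{CDHS18}. The term $\sqrt{L\bar m}\,\Delta/\hat\rho^2$ is also the order attained by the parameter-free methods of Kong \cite{Kong} and of Lan, Ouyang and Zhang \cite{LOZ}, the latter with no logarithmic factor. These results are stated in terms of the global constants $L$ and $\bar m$.

This paper shows that optimal order and average curvature can be had together. We present a two-sweep ACG method, called TS-ACG. After logarithmically many iterations, its smallest residual is
\begin{equation}\label{eq:new}
\cO\left(\frac{\sqrt{\Lambda\Delta}}{k}+\frac{(\Lambda\min\{\hat m,\Lambda\})^{1/4}\sqrt\Delta}{\sqrt k}\right).
\end{equation}
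Now $\Lambda$ is the average of the observed values of $\tilde{\cal C}$, and $\hat m$ is a weighted average of observed lower curvatures of $\phi$. A companion bound in terms of $d_0$ improves each term of \eqref{eq:old}. The result goes beyond the worst-case bounds above in three ways.
\begin{itemize}
\item[(i)] Both curvatures are averaged. Moreover, $\Lambda$ can be replaced by any power mean of positive order, or by a fixed quantile, of the observed values.
\item[(ii)] Only the lower curvature of the sum $\phi$ matters. For example, if $\phi$ is convex, then the residual is $\cO(\Lambda d_0/k^2)$, even when $f$ is nonconvex.
\item[(iii)] The function $h$ may be nonconvex, and the global curvature constants may be infinite.
\end{itemize}
To our knowledge, no earlier stationarity bound of optimal order has property (i).

\medskip
\noindent{\bf Other related works.}
The analysis of ACG methods for nonconvex composite problems goes back to \cite{GL}. For the objective gap in convex problems, rates in terms of averaged local constants appear in \cite{SGB,CC}, and \cite{Kur} adapts to curvatures that vary with the objective level. Paper \cite{Her} proves accelerated rates for Polyak--{\L}ojasiewicz functions under an aiming condition that holds on average along the trajectory.

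Several ingredients of TS-ACG come from earlier work. Its ascending sweep is the accelerated hybrid proximal extragradient method of Monteiro and Svaiter \cite{MS}. The use of a relative-error proximal step, which sees only the convexity of the sum $\phi$, is also theirs. Its descending sweep is modeled on OGM-G \cite{KF} and FISTA-G \cite{LPR}, and we analyze it with a potential anchored at the last iterate, as in \cite{LPR}. Following an accelerated method by OGM-G was proposed in \cite{NGGD}. Florea \cite{Flo} gives a parameter-free combination of this kind for convex composite problems. It allows some adaptivity in the second phase, whose number of iterations is fixed in advance. Reading a lack of progress as evidence of negative curvature is the idea of \cite{CDHS17}, and our count of rejected steps follows \cite{Nes13}. The main new ingredient is Lemma~\ref{lem:desc}, which analyzes a descending sweep with arbitrary stepsizes chosen online, with relative errors, and with negative curvature that is small only on average.

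\medskip
\noindent{\bf Basic definitions and notation.}
We write $\|\cdot\|$ for the Euclidean norm and $P_\Omega$ for the projection onto a closed convex set $\Omega$. The Fr\'echet subdifferential $\partial h(y)$ consists of all $g$ such that $h(u)\ge h(y)+\inner{g}{u-y}+o(\|u-y\|)$. For convex $h$ it is the usual subdifferential. A function $\psi$ is $m$-weakly convex if $\psi+m\|\cdot\|^2/2$ is convex. Logarithms are in base two, and $\cO(\cdot)$ hides only absolute constants.

\medskip
\noindent{\bf Organization of the paper.}
Section~\ref{sec:main} states the method and its guarantees, and compares them with those of AC-FISTA. Section~\ref{sec:proof} proves the main theorem. Section~\ref{sec:pln} proves the complexity bound that covers nonconvex constraints. Section~\ref{sec:end} contains concluding remarks.

\section{TS-ACG and the main result}\label{sec:main}

This section has three subsections. The first presents the method and the main theorem, the second derives worst-case complexities, and the third makes the comparison with \cite{LM23}.

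\subsection{TS-ACG and its theoretical guarantees}

We assume the following throughout:
\begin{itemize}
\item[(A1)] $h:\R^n\to(-\infty,\infty]$ is proper, lower semicontinuous and bounded below by an affine function;
\item[(A2)] $f$ is differentiable on a closed convex set $\Omega\supset\cH:={\rm dom}\,h$;
\item[(A3)] $\phi_*>-\infty$.
\end{itemize}
By (A1), subproblem \eqref{eq:prox} has a solution, and any solution may be used. The assumptions of \cite{LM23} imply (A1)--(A3). The choice $\Omega=\R^n$ is allowed.

\begin{definition}
A pair $(\hat y,\hat v)$ is a $\hat\rho$-approximate stationary point of \eqref{eq:prob} if $\hat v\in\nabla f(\hat y)+\partial h(\hat y)$ and $\|\hat v\|\le\hat\rho$.
\end{definition}

The method keeps an iteration counter $k$, a curvature estimate $E_k$, and the best accepted point $z$. All three are updated by the following subroutine, whose last input is an upper limit on the weight $a$.

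\medskip
\algrule

STEP$(A,x,y,\bar a)$

\algrule
\begin{itemize}
\item[1.] Compute
\[
a=\min\Big\{\bar a,\frac{1+\sqrt{1+4E_kA}}{2E_k}\Big\},\quad M_k=\frac{A+a}{a^2},\quad
\hat x=\frac{Ay+ax}{A+a},\quad \tx_k=P_\Omega(\hat x).
\]
\item[2.] Compute
\[
y^g_{k+1}=y(\tx_k;M_k),\qquad v_{k+1}=M_k(\tx_k-y^g_{k+1})+\nabla f(y^g_{k+1})-\nabla f(\tx_k).
\]
If $\|v_{k+1}\|\le\hat\rho$, then {\bf stop} the whole method with output $(y^g_{k+1},v_{k+1})$.
\item[3.] Set
\begin{equation}\label{eq:E}
C_k=\tilde{\cal C}(y^g_{k+1};\tx_k),\qquad E_{k+1}=\min\{2E_k,\;E_k/2+3C_k\}.
\end{equation}
If $C_k>M_k/2$, then increase $k$ by one and go to step 1.
\item[4.] Set $M=M_k$, $y^+=y^g_{k+1}$ and $x^+=x-a[v_{k+1}+M(\hat x-\tx_k)]$. If $\phi(y^+)<\phi(z)$, then set $z\leftarrow y^+$. Increase $k$ by one and return $(a,M,x^+,y^+)$.
\end{itemize}
\algrule
\medskip

An \emph{iteration} is one pass through steps 1--3, so it uses exactly one resolvent evaluation. It is \emph{good} if $C_k\le M_k/2$ and \emph{bad} otherwise. It is \emph{capped} if $a=\bar a$. The number $C_k\ge0$ is well defined, because $y^g_{k+1}=\tx_k$ gives $v_{k+1}=0$.

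The function $a\mapsto(A+a)/a^2$ is decreasing, and it equals $E_k$ at the second entry of the minimum in step 1. Hence $M_k\ge E_k$, with equality in every uncapped iteration. By \eqref{eq:E}, we always have $E_{k+1}\ge E_k/2$, and a bad iteration doubles $E_k$. We write
\[
\rho_k:=\min_{1\le i\le k}\|v_i\|.
\]

\algrule

TS-ACG

\algrule
\begin{itemize}
\item[0.] Given $z_0\in\cH$, $E_0>0$ and $\hat\rho>0$, set $k=0$ and $z=z_0$. Compute $(a,M,x^\uparrow,y^\uparrow)={\rm STEP}(0,z_0,z_0,\infty)$, and set $A^\uparrow=a$ and $T=\sqrt a$.
\item[1.] (Ascending sweep.) While $A^\uparrow<T^2$, perform
\[
(a,M,x^\uparrow,y^\uparrow)\leftarrow{\rm STEP}(A^\uparrow,x^\uparrow,y^\uparrow,T^2-A^\uparrow),\qquad A^\uparrow\leftarrow A^\uparrow+a.
\]
\item[2.] (Descending sweep.) Set $\bar\phi=\phi(z)$ and $(A,x,y)=(T^2,z,z)$. Repeat
\begin{gather*}
(a,M,x^+,y^+)={\rm STEP}(A,x,y,A/2),\qquad A'=A-a-\frac1M-\frac{A}{12T\sqrt M},\\
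(A,x,y)\leftarrow\Big(A',\;y^++\frac{A'}{A+a}(x^+-y),\;y^+\Big)
\end{gather*}
until the good iteration of the latest call is capped.
\item[3.] If $\bar\phi-\phi(z)\ge T^2\rho_k^2/100$, then set $T\leftarrow2T$. Otherwise set $T\leftarrow T/2$. Go to step 1.
\end{itemize}
\algrule
\medskip

A pass through steps 1--3 of TS-ACG is a \emph{cycle}, and $T$ is its \emph{horizon}. The iterations of step 0 are counted in cycle $0$. A cycle \emph{succeeds} if it doubles $T$ and \emph{fails} if it halves $T$. There is only one ascending sweep, which is resumed whenever the horizon reaches a new maximum. In contrast, every cycle starts a new descending sweep. The tolerance $\hat\rho$ is used only for stopping.

We now define the averages that appear in the main result. Fix $k\ge1$ such that iterations $0,\dots,k-1$ were performed without stopping, and let $\cG_k$ be the set of good ones among them. For $i\in\cG_k$, let $m_i\ge0$ be any number such that
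\begin{equation}\label{eq:lc}
\phi(u)\ge\phi(y^g_{i+1})+\inner{v_{i+1}}{u-y^g_{i+1}}-\frac{m_i}2\|u-y^g_{i+1}\|^2
\end{equation}
holds at the following points $u$:
\begin{itemize}
\item the input $y$ of the call to STEP that contains iteration $i$;
\item the last point of the sweep, if $i$ belongs to a descending sweep that has ended.
\end{itemize}
The smallest such $m_i$ is finite and can be computed from the iterates. Set $t_k:=\sum_{i\in\cG_k}M_i^{-1/2}$ and $\Delta:=\phi(z_0)-\phi_*$. When $\cG_k\ne\emptyset$, also set
\begin{equation}\label{eq:avg}
\hat M_k:=\Big(\frac k{t_k}\Big)^2,\qquad
\hat m_k:=\frac1{t_k}\sum_{i\in\cG_k}\frac{m_i}{\sqrt{M_i}},\qquad
\nu_k:=\min\{\hat m_k,\hat M_k\}.
\end{equation}

\begin{theorem}\label{thm:main}
Under (A1)--(A3), the following statements hold.
\begin{itemize}
\item[(a)] Every pair computed by TS-ACG satisfies $v_i\in\nabla f(y_i^g)+\partial h(y_i^g)$.
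\item[(b)] If $\cG_k\neq\emptyset$, then
\[
\rho_k=\cO\left(\frac{(\hat M_k\Delta)^{1/2}}{k}+\frac{(\hat M_k\nu_k)^{1/4}\sqrt\Delta}{\sqrt k}\right).
\]
\item[(c)] Let $\cG_k\neq\emptyset$, let $x_*$ minimize $\phi$, and set $d_0:=\|z_0-x_*\|$. In the ascending sweep, including step 0, choose the $m_i$ so that \eqref{eq:lc} also holds at $u=x_*$. Suppose that $\mu\ge\hat m_l$ for every $l\le k$ with $\cG_l\ne\emptyset$, and that
\begin{equation}\label{eq:init}
E_0\ge16\mu\qquad\text{or}\qquad f(x_*)\ge\ell_f(x_*;z_0)-\frac{E_0+\mu}2d_0^2.
\end{equation}
Then
\[
\rho_k=\cO\left(\frac{\hat M_kd_0}{k^2}+\frac{(\mu\hat M_k)^{1/2}d_0}{k}+\frac{\sqrt\mu\,(\hat M_k\nu_k)^{1/4}d_0}{\sqrt k}\right).
\]
\item[(d)] For every $\Gamma>0$, we have
\[
k\le60\big(t_k\sqrt\Gamma+B_k(\Gamma)\big),\qquad
B_k(\Gamma):=1+\big|\{i<k:C_i>\Gamma\}\big|+\Big|\log\frac{E_0}\Gamma\Big|.
\]
In particular, if $B_k(\Gamma)\le k/120$, then $\cG_k\ne\emptyset$ and $\hat M_k=\cO(\Gamma)$.
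\end{itemize}
\end{theorem}

Condition \eqref{eq:init} concerns only the first accepted step. It holds if $\mu=0$, if $f$ is $\mu$-weakly convex on $\Omega$, or if $E_0$ is at least a Lipschitz constant of $\nabla f$. In the setting of \cite{LM23}, the choice $\mu=\bar m$ satisfies the hypotheses of (c) for every $E_0$.

In statement (d), a curvature above $\Gamma$ is charged a constant number of iterations, whatever its size. The next corollary turns this into a statement about averages. With $p=1$, it gives \eqref{eq:new}.

\begin{corollary}\label{cor:avg}
For each $p>0$ there is a constant $c_p$, depending only on $p$, with the following property. If $\Lambda>0$ satisfies $\frac1k\sum_{i<k}C_i^p\le\Lambda^p$ and $k\ge c_p(1+|\log(E_0/\Lambda)|)$, then $\cG_k\ne\emptyset$ and $\hat M_k\le c_p\Lambda$.
\end{corollary}

\begin{proof}
At most $k/240$ of the $C_i$ exceed $\Gamma:=240^{1/p}\Lambda$. If $c_p$ is large enough, then also $1+|\log(E_0/\Gamma)|\le k/240$. Now apply Theorem~\ref{thm:main}(d).
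\end{proof}

\subsection{Worst-case consequences}

We first specialize the theorem to problems with finite global constants.

\begin{corollary}\label{cor:worst}
Let $\nabla f$ be $L$-Lipschitz on $\Omega$ with $L>0$, and set $K_0:=1+|\log(E_0/L)|$. Then TS-ACG finds a $\hat\rho$-approximate stationary point in $\cO(K_0+L\Delta/\hat\rho^2)$ iterations. If $\phi$ is $m$-weakly convex, then the number of iterations is also
\begin{equation}\label{eq:w1}
\cO\left(K_0+\frac{\sqrt{L\Delta}}{\hat\rho}+\frac{\sqrt{Lm}\,\Delta}{\hat\rho^2}\right).
\end{equation}
If, moreover, a minimizer $x_*$ exists and \eqref{eq:init} holds with $\mu=m$, then it is also
\begin{equation}\label{eq:w2}
\cO\left(K_0+\sqrt{\frac{Ld_0}{\hat\rho}}+\frac{\sqrt{Lm^3}\,d_0^2}{\hat\rho^2}\right).
\end{equation}
\end{corollary}

\begin{proof}
Suppose that $k\ge120K_0$ iterations have been performed without stopping. Then $\rho_k>\hat\rho$. Since every $C_i\le L$, Theorem~\ref{thm:main}(d) gives $\hat M_k=\cO(L)$. The first claim follows from Theorem~\ref{thm:main}(b) and $\nu_k\le\hat M_k$.

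By Theorem~\ref{thm:main}(a), $v_{i+1}$ is a Fr\'echet subgradient of $\phi$ at $y^g_{i+1}$. If $\phi$ is $m$-weakly convex, then \eqref{eq:lc} therefore holds for every $u$ with $m_i=m$. Statements (b) and (c) of the theorem now give \eqref{eq:w1} and \eqref{eq:w2}. For the latter, the middle term in (c) can be dropped because
$\sqrt{mL}/k=(L/k^2)^{1/3}(m^{3/4}L^{1/4}/\sqrt k)^{2/3}$.
\end{proof}

Already for $h=0$, the terms $\sqrt{L\Delta}/\hat\rho$ and $\sqrt{Ld_0/\hat\rho}$ match lower bounds for deterministic methods on convex problems \cite{CDHS21,Nem}. For $0<m\le L$, the term $\sqrt{Lm}\Delta/\hat\rho^2$ matches the lower bound of \cite{ZG} for linear-span methods. This is the sense in which our rates have optimal order. When $h$ is convex, one can take $m\le\bar m$, and $m=0<\bar m$ is possible. In that case \eqref{eq:w2} has order $\hat\rho^{-1/2}$, whereas the bounds based on $\bar m$ have order $\hat\rho^{-2}$.

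The next result shows that the acceleration persists for some objectives that are not weakly convex. Its hypothesis is a global form of the primal-lower-nice property of \cite{Pol}.

\begin{theorem}\label{thm:pln}
Let $\nabla f$ be $L$-Lipschitz on $\Omega$ with $L\ge E_0$, and let $K_0$ be as above. Suppose that there are $\kappa_0,\kappa_1\ge0$ such that
\begin{equation}\label{eq:pln}
\phi(u)\ge\phi(y)+\inner v{u-y}-\frac{\kappa_0+\kappa_1\|v\|}2\|u-y\|^2
\end{equation}
for all $u,y\in\cH$ and $v\in\nabla f(y)+\partial h(y)$. Then the number of iterations of TS-ACG is
\[
\cO\left(K_0+\frac{\sqrt{L\Delta}}{\hat\rho}+\frac{L^{2/3}\kappa_1^{1/3}\Delta}{\hat\rho^{5/3}}+\frac{\sqrt{L\kappa_0}\,\Delta}{\hat\rho^2}\right).
\]
\end{theorem}

For example, let $h$ be the indicator function of a closed set $X$ of reach at least $\bar r>0$, such as a sphere of radius $\bar r$. Every normal $g$ to $X$ at $y$ then satisfies $\inner g{u-y}\le\|g\|\|u-y\|^2/(2\bar r)$ for all $u\in X$ \cite[Theorem 4.8]{Fed}. If $f$ is $\bar m$-weakly convex on $\Omega$ and $\|\nabla f\|\le G$ on $X$, then \eqref{eq:pln} holds with $\kappa_0=\bar m+G/\bar r$ and $\kappa_1=1/\bar r$. When $X$ is nonconvex, $\phi$ is not $m$-weakly convex for any $m$.

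\subsection{Comparison with the AC-FISTA method of \cite{LM23}}

In the notation of \cite{LM23}, the bound of Theorem 2.2(b) there dominates a constant multiple of \eqref{eq:old} with $\Lambda=(1+\tau_k)M_k=M_k+L_k^{avg}$, since part (c) of that theorem gives $\theta_k\ge1/4$. When the observed upper curvatures are nonnegative, this $\Lambda$ is at least the average of the observed values of $\tilde{\cal C}$.

Under the same assumptions, but without Condition A, Theorem~\ref{thm:main}(c) and Corollary~\ref{cor:avg} give
\[
\rho_k=\cO\left(\frac{\Lambda d_0}{k^2}+\frac{\sqrt{\bar m\Lambda}\,d_0}{k}
+\min\Big\{1,\frac{\hat m_k}{\Lambda}\Big\}^{1/4}\frac{\sqrt{\bar m\Lambda}\,d_0}{\sqrt k}\right)
\]
for any positive upper bound $\Lambda$ on that average and all $k\ge c_1(1+|\log(E_0/\Lambda)|)$. Compared with \eqref{eq:old}, the first term gains a factor $k^{-1/2}$, the diameter is replaced by $d_0$, and the last term gains the factor $\min\{1,\hat m_k/\Lambda\}^{1/4}$. Also, an initial curvature estimate that is too small by a factor $\gamma$ costs $\cO(\log(1/\gamma))$ additional iterations here. In Corollary 2.3 of \cite{LM23}, it multiplies the complexity by a power of $1/\gamma$.

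This is a comparison of guarantees for two different methods, and each method's averages refer to its own iterates. AC-FISTA moves in a bad iteration, whereas TS-ACG rejects the trial point, as backtracking does. All rejected trials are counted in $k$. TS-ACG also uses ${\cal L}$ to choose its stepsizes, whereas for AC-FISTA this quantity appears only in the bound. Some dependence of this kind is necessary in \eqref{eq:new}. Indeed, replacing $(f,0)$ by $(f-L\|\cdot\|^2/2,\,L\|\cdot\|^2/2)$ makes every upper curvature nonpositive without changing $\phi$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first dispose of statement (a).

\begin{lemma}\label{lem:incl}
Every iteration $i$ satisfies $v_{i+1}\in\nabla f(y^g_{i+1})+\partial h(y^g_{i+1})$.
\end{lemma}

\begin{proof}
If $y$ solves \eqref{eq:prox}, then $h(u)\ge h(y)+\inner{M(\tx-y)-\nabla f(\tx)}{u-y}-M\|u-y\|^2/2$ for all $u$. Hence $M(\tx-y)-\nabla f(\tx)\in\partial h(y)$.
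\end{proof}

The rest of the proof is organized around the sum $Q$ of the squared horizons. Lemmas \ref{lem:step}--\ref{lem:fail} show that a cycle fails only if it meets enough negative curvature in total. Lemma~\ref{lem:upper} shows that $Q\rho_k^2=\cO(\Delta)$, and Lemma~\ref{lem:lower} bounds $Q$ from below. Together they give (b). Statement (c) also uses the estimate for the ascending sweep in Lemma~\ref{lem:asc}, and (d) is a counting argument.

\begin{lemma}\label{lem:step}
Consider a call to STEP with input $(A,x,y,\bar a)$, where $y\in\cH$, and output $(a,M,x^+,y^+)$. Let $\hat x,\tx,v$ be the vectors of its good iteration, and set
\[
A^+:=A+a=Ma^2,\qquad r:=\|y^+-\tx\|,\qquad e:=\nabla f(y^+)-\nabla f(\tx).
\]
Then the following statements hold.
\begin{itemize}
\item[(a)] We have $\|e\|\le Mr/2$, $\|v\|\le3Mr/2$ and
\[
y^+-y=\frac a{A^+}(x^+-y)+\frac eM.
\]
\item[(b)] For every $u\in\cH$,
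\[
\phi(y^+)+\frac{\|v\|^2}{9M}\le\ell_f(u;\tx)+h(u)+\frac M2\|u-\tx\|^2.
\]
\item[(c)] If \eqref{eq:lc} holds for this iteration with constant $m$ at $y$ and at a point $u\in\cH$, then
\begin{multline*}
A^+[\phi(y^+)-\phi(u)]+\frac12\|x^+-u\|^2+\frac38A^+Mr^2\\
\le A[\phi(y)-\phi(u)]+\frac12\|x-u\|^2+\frac m2\big(A\|y^+-y\|^2+a\|y^+-u\|^2\big).
\end{multline*}
\end{itemize}
\end{lemma}

\begin{proof}
(a) The two bounds follow from ${\cal L}(y^+;\tx)\le M/2$. Put $g:=v+M(\hat x-\tx)=M(\hat x-y^+)+e$, so that $x^+=x-ag$. Then
\[
Ay+ax^+=A^+\hat x-a^2g=A^+(y^+-e/M),
\]
which is the claimed identity.

(b) Since ${\cal C}(y^+;\tx)\le M/2$, the optimal value in \eqref{eq:prox} is at least $\phi(y^+)+Mr^2/4$. By (a), $Mr^2/4\ge\|v\|^2/(9M)$.

(c) Let $u'\in\{y,u\}$. Since $u'\in\Omega$ and $\tx=P_\Omega(\hat x)$, we have
\[
\inner{\hat x-\tx}{u'-y^+}\le\inner{\hat x-\tx}{\tx-y^+}\le\tfrac12\big(\|\hat x-y^+\|^2-r^2\big).
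\]
We also have $2M\inner g{\hat x-y^+}=\|g\|^2+M^2\|\hat x-y^+\|^2-\|e\|^2$. These two relations and (a) give
\begin{align*}
\inner v{y^+-u'}&=\inner g{\hat x-u'}-\inner g{\hat x-y^+}+M\inner{\hat x-\tx}{u'-y^+}\\
&\le\inner g{\hat x-u'}-\frac{\|g\|^2}{2M}-\frac38Mr^2.
\end{align*}
By \eqref{eq:lc}, the left side is at least $\phi(y^+)-\phi(u')-m\|y^+-u'\|^2/2$. Add $A$ times the resulting inequality for $u'=y$ to $a$ times the one for $u'=u$. The terms containing $g$ sum to
\[
a\inner g{x-u}-\frac{a^2}2\|g\|^2=\frac12\|x-u\|^2-\frac12\|x^+-u\|^2,
\]
and (c) follows.
\end{proof}

We call $\delta_i:=M_i^{-1/2}$ the \emph{duration} of a good iteration $i$. Thus $t_k$ is the total duration of $\cG_k$.

When discussing a single sweep, we number its good iterations locally by $i=0,1,\dots$. We write $(A_i,x_i,y_i)$ for the input, $(a_i,M_i,x_i^+,y_{i+1})$ for the output, and $v_{i+1},A_i^+,r_i,e_i$ for the quantities of Lemma~\ref{lem:step}. Note that $a_i=\delta_i(A_i^+)^{1/2}$. The ascending sweep includes step 0 and has $A_0=0$. A descending sweep with horizon $T$ has
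\begin{equation}\label{eq:Adown}
A_0=T^2,\qquad A_{i+1}=A_i-a_i-\frac1{M_i}-s_i,\qquad s_i:=\frac{A_i\delta_i}{12T}.
\end{equation}

\begin{lemma}\label{lem:time}
The following statements hold.
\begin{itemize}
\item[(a)] In the ascending sweep, $\delta_i/2\le\sqrt{A_{i+1}}-\sqrt{A_i}\le\delta_i\le\sqrt{A_{i+1}}$.
\item[(b)] In a descending sweep, $M_i\ge6/A_i$, with equality in a capped iteration. Moreover, $A_i/4\le A_{i+1}\le A_i$ and $\sum_{l\ge i}\delta_l\le2\sqrt{A_i}$.
\item[(c)] In a cycle with horizon $T$, each duration is at most $T$ and the durations sum to at most $4T$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (a) follows from $\sqrt{A_{i+1}}-\sqrt{A_i}=a_i/(\sqrt{A_{i+1}}+\sqrt{A_i})$ and $a_i\le A_{i+1}$.

For (b), the bound $a_i\le A_i/2$ gives the claim on $M_i$. If $0<A_i\le T^2$, then $\delta_i\le T$, and hence $A_{i+1}\ge(1-\frac12-\frac16-\frac1{12})A_i=A_i/4$. By induction this holds for all $i$. The bound on the sum follows from
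$\sqrt{A_i}-\sqrt{A_{i+1}}\ge a_i/(2\sqrt{A_i})\ge\delta_i/2$.

Finally, the ascending iterations of a cycle have $A_{i+1}\le T^2$, so (a) and (b) imply (c).
\end{proof}

For a descending sweep, define
\[
\pi_i:=\frac{x_i-y_i}{A_i},\qquad w_0:=1,\qquad w_{i+1}:=w_i\frac{A_i^+}{A_i}.
\]
Then $\pi_0=0$, $\pi_{i+1}=(x_i^+-y_i)/A_i^+$, and the weights $w_i$ increase. The following lemma is the key estimate. It shows that the extra decrement $s_i$ in \eqref{eq:Adown} pays for the negative curvature, however that curvature is distributed over the sweep.

\begin{lemma}\label{lem:desc}
Consider the first $q$ good iterations of a descending sweep with horizon $T$. Suppose that, for each $i<q$, inequality \eqref{eq:lc} holds at $y_i$ and at $y_q$, and that $T\sum_{i<q}m_i\delta_i\le1/100$. Then
\[
\frac{A_q}2\|\pi_q\|^2+\frac1{18}\sum_{i<q}\frac{w_{i+1}}{M_i}\|v_{i+1}\|^2\le\phi(y_0)-\phi(y_q).
\]
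\end{lemma}

\begin{proof}
Put $u:=y_q$ and
\[
V_i:=\phi(y_i)-\phi(u)+\inner{\pi_i}{y_i-u}+\frac{A_i}2\|\pi_i\|^2,\qquad
S:=\sum_{i<q}\frac{w_i}{\delta_i}\|y_{i+1}-y_i\|^2.
\]
Expanding the squares gives
\begin{align*}
\tfrac12\|x_i-u\|^2-\tfrac12\|y_i-u\|^2&=A_i\Big[\inner{\pi_i}{y_i-u}+\frac{A_i}2\|\pi_i\|^2\Big],\\
\tfrac12\|x_i^+-u\|^2-\tfrac12\|y_i-u\|^2&=A_i^+\Big[\inner{\pi_{i+1}}{y_i-u}+\frac{A_i^+}2\|\pi_{i+1}\|^2\Big].
\end{align*}
By Lemma~\ref{lem:step}(a), $y_{i+1}-y_i=a_i\pi_{i+1}+e_i/M_i$ and $\|e_i\|\le M_ir_i/2$. Hence
\[
\inner{\pi_{i+1}}{y_i-u}\ge\inner{\pi_{i+1}}{y_{i+1}-u}-\Big(a_i+\frac1{2M_i}\Big)\|\pi_{i+1}\|^2-\frac{M_ir_i^2}8.
\]
Subtract $\|y_i-u\|^2/2$ from both sides of Lemma~\ref{lem:step}(c) and multiply by $w_i/A_i$. Using the last three relations and $A_i^+-2a_i-1/M_i=A_{i+1}+s_i$, we obtain
\begin{equation}\label{eq:V}
w_{i+1}\Big[V_{i+1}+\frac{s_i}2\|\pi_{i+1}\|^2+\frac{M_ir_i^2}4\Big]
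\le w_iV_i+\frac{m_iw_i}2\Big[\|y_{i+1}-y_i\|^2+\frac{a_i}{A_i}\|y_{i+1}-u\|^2\Big].
\end{equation}

We now compare both sides with $S$. For the left side, we use $\|y_{i+1}-y_i\|^2\le2a_i^2\|\pi_{i+1}\|^2+r_i^2/2$, the identity $w_ia_i^2/\delta_i=w_{i+1}A_i\delta_i=12Tw_{i+1}s_i$, and $1/\delta_i=\delta_iM_i\le TM_i$. They give
\begin{equation}\label{eq:slack}
\frac{w_i}{\delta_i}\|y_{i+1}-y_i\|^2\le48\,Tw_{i+1}\Big[\frac{s_i}2\|\pi_{i+1}\|^2+\frac{M_ir_i^2}8\Big].
\end{equation}
For the right side, clearly $w_i\|y_{i+1}-y_i\|^2\le\delta_iS$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:time}(b) give
\[
\|y_{i+1}-u\|^2\le S\sum_{i<l<q}\frac{\delta_l}{w_l}\le\frac{2S\sqrt{A_i}}{w_i}.
\]
Since $a_i\le\delta_i\sqrt{3A_i/2}$, the term containing $m_i$ in \eqref{eq:V} is at most $(1+\sqrt6)m_i\delta_iS/2\le2m_i\delta_iS$.

Summing \eqref{eq:V} over $i<q$ and using \eqref{eq:slack}, we conclude that
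\[
w_qV_q+\frac S{48T}+\frac18\sum_{i<q}w_{i+1}M_ir_i^2\le V_0+\frac S{50T}.
\]
The lemma follows, because $V_0=\phi(y_0)-\phi(y_q)$, $V_q=A_q\|\pi_q\|^2/2$, $w_q\ge1$ and $M_ir_i^2\ge4\|v_{i+1}\|^2/(9M_i)$.
\end{proof}

The next result shows that the weights in Lemma~\ref{lem:desc} have total mass of order $T^2$ for every stepsize sequence, and uses this to describe the failed cycles.

\begin{lemma}\label{lem:fail}
Suppose that a cycle with horizon $T$ fails, and let $N$ be the number of good iterations in its descending sweep. Then $N\ge2$ and $T\sum_{i<N}m_i\delta_i>1/100$.
\end{lemma}

\begin{proof}
Let $\varrho$ be the value of $\rho_k$ used in the test of this cycle. Then $\|v_{i+1}\|\ge\varrho$ for $i<N$, and failure implies
\begin{equation}\label{eq:fail}
\phi(y_0)-\phi(y_i)<T^2\varrho^2/100\qquad(0\le i\le N).
\end{equation}
If $N=1$, then $M_0=6/T^2$ and $\tx_0=y_0$. Lemma~\ref{lem:step}(b) with $u=y_0$ then gives $\phi(y_0)-\phi(y_1)\ge T^2\varrho^2/54$, contrary to \eqref{eq:fail}. Thus $N\ge2$.

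Put $P_i:=w_iA_i$. We have $w_{i+1}(A_i-a_i)=P_i-w_ia_i^2/A_i=P_i-w_{i+1}/M_i$, so \eqref{eq:Adown} gives
\begin{equation}\label{eq:P}
P_i-P_{i+1}=\frac{2w_{i+1}}{M_i}+w_{i+1}s_i.
\end{equation}
In particular, $P_i\le P_0=T^2$. Since $w_{i+1}\le3w_i/2$, it follows that $w_{i+1}s_i\le T\delta_i/8$. Hence $\sum_{i<N}w_{i+1}s_i\le T^2/4$ by Lemma~\ref{lem:time}(b). The last iteration is capped, so $A_N\le A_{N-1}/3=2/M_{N-1}$ and $P_N\le2w_N/M_{N-1}$. Summing \eqref{eq:P} therefore yields
\[
T^2\le4\sum_{i<N}\frac{w_{i+1}}{M_i}+\frac{T^2}4,\qquad\text{that is,}\qquad
\sum_{i<N}\frac{w_{i+1}}{M_i}\ge\frac{3T^2}{16}.
\]
If $T\sum_{i<N}m_i\delta_i\le1/100$, then Lemma~\ref{lem:desc} with $q=N$ gives $\phi(y_0)-\phi(y_N)\ge T^2\varrho^2/96$. This again contradicts \eqref{eq:fail}.
\end{proof}

We next show that the ascending sweep keeps its convex rate until the accumulated negative curvature reaches a constant.

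\begin{lemma}\label{lem:asc}
Let $x_*$ and $d_0$ be as in Theorem~\ref{thm:main}(c), and consider the first $N\ge1$ good iterations of the ascending sweep. Suppose that, for each $i<N$, inequality \eqref{eq:lc} holds at $y_i$ and at $x_*$, and that $\sum_{i<N}m_ia_i\le1/16$. Then
\[
\phi(y_N)-\phi_*+\frac{\|v_N\|^2}{6M_{N-1}}\le\frac{d_0^2}{A_N}.
\]
\end{lemma}

\begin{proof}
Put $\eta_i:=2A_i[\phi(y_i)-\phi_*]+\|x_i-x_*\|^2$. Let $R^2$ be the largest of $\eta_0=d_0^2$ and the numbers $\eta_{i+1}+\frac34A_{i+1}M_ir_i^2$ for $i<N$. Then $\|x_i-x_*\|\le R$, and
\[
A_{i+1}\frac{\|e_i\|}{M_i}\le\frac{A_{i+1}r_i}2=\frac{a_i}2\sqrt{A_{i+1}M_i}\,r_i\le a_iR.
\]
The identity in Lemma~\ref{lem:step}(a) gives $A_{i+1}\|y_{i+1}-x_*\|\le A_i\|y_i-x_*\|+2a_iR$. Hence $\|y_i-x_*\|\le2R$ for all $i\le N$. The same identity then gives $\|y_{i+1}-y_i\|\le4Ra_i/A_{i+1}$. Since $4A_ia_i\le A_{i+1}^2$, we obtain
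\[
A_i\|y_{i+1}-y_i\|^2+a_i\|y_{i+1}-x_*\|^2\le8a_iR^2.
\]
Lemma~\ref{lem:step}(c) with $u=x_*$ thus implies $\eta_{i+1}+\frac34A_{i+1}M_ir_i^2\le\eta_i+8m_ia_iR^2$. Summing shows that $R^2\le d_0^2+R^2/2$. Therefore $\eta_N+\frac34A_NM_{N-1}r_{N-1}^2\le2d_0^2$, and the claim follows from $\|v_N\|\le3M_{N-1}r_{N-1}/2$.
\end{proof}

We now return to the global numbering of the iterations and assume that $\cG_k\ne\emptyset$. Let $J$ be the cycle containing the last element of $\cG_k$, so that cycles $0,\dots,J-1$ have ended. Let $T_j$ be the horizon of cycle $j$, and let $\varphi_j$ be the value of $\phi(z)$ when its step 1 begins. Let ${\cal F}$ be the set of failed cycles $j<J$. Denote by $v^0$ the residual of the first good iteration, which has $M=T_0^{-2}$ and $\tx=z_0$. Define
\[
Q:=\sum_{j=0}^JT_j^2,\qquad F:=\sum_{j\in{\cal F}}T_j,\qquad
\Delta_1:=\varphi_0-\phi_*+\frac{T_0^2\|v^0\|^2}9.
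\]
Lemma~\ref{lem:step}(b) with $u=z_0$ shows that $\Delta_1\le\Delta$.

\begin{lemma}\label{lem:upper}
Set $\varrho_J:=\rho_k$. For $j<J$, either let all $\varrho_j$ equal $\rho_k$, or let each $\varrho_j$ be the residual used in the test of cycle $j$. In both cases,
\[
\sum_{j=l}^JT_j^2\varrho_j^2\le\frac43T_l^2\varrho_l^2+500(\varphi_l-\phi_*)\quad(0\le l\le J),
\qquad
Q\rho_k^2\le\sum_{j=0}^JT_j^2\varrho_j^2\le500\Delta_1.
\]
\end{lemma}

\begin{proof}
Put $b_j:=T_j^2\varrho_j^2$. Both $\varrho_j$ and $\varphi_j$ are nonincreasing in $j$. If cycle $j<J$ succeeds, then $b_{j+1}\le4b_j$ and $b_j\le100(\varphi_j-\varphi_{j+1})$. If it fails, then $b_{j+1}\le b_j/4$. In either case,
\[
b_j+\tfrac43b_{j+1}\le\tfrac43b_j+500(\varphi_j-\varphi_{j+1}).
\]
Summing over $j=l,\dots,J-1$ proves the first claim. The second follows by taking $l=0$, since $\rho_k\le\varrho_j\le\|v^0\|$.
\end{proof}

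\begin{lemma}\label{lem:lower}
We have $t_k\le8\sqrt Q+6F$ and
\[
\frac1Q\le\frac{256\hat M_k}{k^2}+\frac{416(\hat M_k\nu_k)^{1/2}}k.
\]
\end{lemma}

\begin{proof}
Let $U$ be the sum of the horizons of the successful cycles $j<J$. The update of the horizon gives $T_J-T_0=U-F/2$. By Lemma~\ref{lem:time}(c),
\[
t_k\le4(U+F+T_J)\le8T_J+6F\le8\sqrt Q+6F.
\]
Lemma~\ref{lem:fail} gives $\sum_{j\in{\cal F}}1/T_j\le100\,\hat m_kt_k$. By H\"older's inequality,
\[
F^3\le\Big(\sum_{j\in{\cal F}}T_j^2\Big)^2\sum_{j\in{\cal F}}\frac1{T_j}\le100\,Q^2\hat m_kt_k.
\]
At least one of $t_k\le16\sqrt Q$ and $t_k\le12F$ holds. The latter implies $t_k^2\le172800\,Q^2\hat m_k$. Hence
\[
\frac1Q\le\frac{256}{t_k^2}+\frac{416\sqrt{\hat m_k}}{t_k}.
\]
Since $1/t_k=\hat M_k^{1/2}/k$, this proves the claim when $\nu_k=\hat m_k$. Lemma~\ref{lem:time}(c) also gives $t_k^2\le k\sum_{i\in\cG_k}\delta_i^2\le4kQ$. Thus $1/Q\le4\hat M_k/k$, which proves the claim when $\nu_k=\hat M_k$.
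\end{proof}

We can now complete the proof of the main result.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}:}
(a) This is Lemma~\ref{lem:incl}.

(b) Lemma~\ref{lem:upper} gives $\rho_k^2\le500\Delta/Q$. Now apply Lemma~\ref{lem:lower}.

(c) Set $\sigma:=\min\{Q/8,1/(800\mu)\}$, where $1/0=\infty$. We claim that if $j<J$ and $T_0^2,\dots,T_j^2<\sigma$, then cycles $0,\dots,j$ all succeed. By induction, we may assume that cycles $0,\dots,j-1$ succeed. The horizons then double up to $T_j$, so cycles $0,\dots,j$ have total duration at most $8T_j$. By the choice of $\mu$, their good iterations satisfy
\begin{equation}\label{eq:early}
T_j\sum_im_i\delta_i\le8\mu T_j^2\le\frac1{100}.
\end{equation}
Lemma~\ref{lem:fail} shows that cycle $j$ succeeds, which proves the claim.

If $T_j^2<\sigma$ for all $j\le J$, then the claim gives $Q\le\frac43T_J^2<Q/6$, which is impossible. So there is a first $l\le J$ with $T_l^2\ge\sigma$. We show that
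\begin{equation}\label{eq:Qd}
Q\rho_k^2=\cO(d_0^2/\sigma).
\end{equation}

Suppose first that $l\ge1$. At the end of cycle $l-1$, the ascending sweep has $A^\uparrow=T_{l-1}^2=T_l^2/4$, and all its weights satisfy $a_i\le T_{l-1}\delta_i$. By \eqref{eq:early} with $j=l-1$, Lemma~\ref{lem:asc} applies and gives $\varphi_l-\phi_*\le4d_0^2/\sigma$. Moreover, $\sum_{j<l}T_j^2\le T_l^2/3$ and $T_l^2<4\sigma\le Q/2$. Lemma~\ref{lem:upper} with $\varrho_j=\rho_k$ now yields
\[
Q\rho_k^2\le\frac53T_l^2\rho_k^2+\frac{2000\,d_0^2}\sigma\le\frac56Q\rho_k^2+\frac{2000\,d_0^2}\sigma,
\]
and \eqref{eq:Qd} follows.

Suppose next that $l=0$. The first good iteration has $M=1/a=T_0^{-2}\le1/\sigma$ and lower curvature at most $\mu$. It also has $M\ge E_0$, because the preceding iterations are bad. If $E_0\ge16\mu$, then Lemma~\ref{lem:asc} with $N=1$ gives $\Delta_1\le Md_0^2$. Otherwise, the second condition in \eqref{eq:init} and Lemma~\ref{lem:step}(b) with $u=x_*$ give $\Delta_1\le(M+E_0+\mu)d_0^2/2$. In both cases $\Delta_1\le2d_0^2/\sigma$, so Lemma~\ref{lem:upper} gives \eqref{eq:Qd}.

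It follows from \eqref{eq:Qd} that $\rho_k=\cO(d_0/Q+d_0\sqrt{\mu/Q})$. Statement (c) is now a consequence of Lemma~\ref{lem:lower} and $\nu_k\le\mu$.

(d) Write $B:=B_k(\Gamma)$ and $\psi_i:=\log\max\{1,E_i/(12\Gamma)\}$. Rule \eqref{eq:E} has the following consequences:
\begin{itemize}
\item $\psi_{i+1}\le\psi_i+1$ in every iteration;
\item if $C_i\le\Gamma$, then $E_{i+1}\le\max\{E_i,6\Gamma\}$, so $\psi_{i+1}\le\psi_i$;
\item if $C_i\le\Gamma$ and $E_i\ge24\Gamma$, then $12\Gamma\le E_{i+1}\le5E_i/8$, so $\psi_{i+1}\le\psi_i-1/2$.
\end{itemize}
The sum of $\psi_0$ and all increases of $\psi_i$ is therefore at most $B$. It follows that $\psi_i\le B$, and hence $\log(E_i/\Gamma)\le5B$, for all $i\le k$. It also follows that at most $3B$ iterations $i<k$ have $E_i\ge24\Gamma$.

A bad iteration doubles $E_i$ and a good one at most halves it. Thus
\begin{equation}\label{eq:bad}
k\le2|\cG_k|+\log(E_k/E_0)\le2|\cG_k|+6B.
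\end{equation}
This proves the inequality in (d) if $\cG_k=\emptyset$. Otherwise, let $K$ be the number of uncapped iterations in $\cG_k$. Such an iteration has $\delta_i=E_i^{-1/2}$, so
\[
K\le3B+t_k\sqrt{24\Gamma}.
\]
Each cycle has at most two capped good iterations. By Lemma~\ref{lem:fail}, each failed cycle has an uncapped good iteration, so $|{\cal F}|\le K$. Since $J=2|{\cal F}|+\log(T_J/T_0)$, we get
\[
|\cG_k|\le K+2(J+1)\le5K+2+2\log(T_J/T_0).
\]
Lemma~\ref{lem:time}(a) gives $T_0\le t_k$ and $T_j\le t_k$ for $j<J$. Hence $T_J\le2t_k$. Also $T_0^{-2}=E_i$ for some $i<k$, and therefore
\[
\log(T_J/T_0)\le\log(2t_k\sqrt\Gamma)+\tfrac52B\le2t_k\sqrt\Gamma+\tfrac52B.
\]
The last three displays give $|\cG_k|\le22B+29t_k\sqrt\Gamma$. By \eqref{eq:bad}, $k\le50B+58t_k\sqrt\Gamma$, which implies the inequality in (d). Finally, if $B\le k/120$, then that inequality gives $k\le120\,t_k\sqrt\Gamma$. Thus $t_k>0$ and $\hat M_k\le120^2\,\Gamma$. \qed

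\section{Proof of Theorem \ref{thm:pln}}\label{sec:pln}

Under \eqref{eq:pln}, inequality \eqref{eq:lc} holds at every $u\in\cH$ with $m_i=\kappa_0+\kappa_1\|v_{i+1}\|$. The following lemma uses the fact that the residuals stay small in a sweep that makes little progress.

\begin{lemma}\label{lem:pln}
Under the assumptions of Theorem~\ref{thm:pln}, suppose that a cycle with horizon $T$ fails, and let $\varrho$ be the residual used in its test. Then
\[
\frac1T\le20\sqrt{\kappa_0}+11(\kappa_1\sqrt L\,\varrho)^{1/3}.
\]
\end{lemma}

\begin{proof}
Number the $N$ good iterations of the descending sweep locally, and recall that $N\ge2$. Since $E_0\le L$ and all observed curvatures are at most $L$, every curvature estimate is at most $6L$. Thus $M_i\le6L$ for $i\le N-2$. Lemma~\ref{lem:time}(b) gives
\[
M_{N-1}=6/A_{N-1}\le24/A_{N-2}\le4M_{N-2}\le24L.
\]

Put $\epsilon:=T^2\varrho^2/100$ and $\bar\kappa:=\kappa_0+3\kappa_1\sqrt L\,T\varrho$. Assume for contradiction that $T^2\bar\kappa\le1/200$. We prove by induction that $m_q\le\bar\kappa$ for every $q<N$.

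Suppose that $m_i\le\bar\kappa$ for all $i<q$. Then $T\sum_{i<q}m_i\delta_i\le2T^2\bar\kappa\le1/100$. Lemma~\ref{lem:desc} and \eqref{eq:fail} give $\phi(y_q)\le\phi(y_0)$ and $A_q\|\pi_q\|^2\le2\epsilon$. Both inequalities are trivial for $q=0$. Since $P_\Omega$ is nonexpansive,
\[
M_q\|y_q-\tx_q\|^2\le M_q\Big(\frac{a_qA_q}{A_q^+}\Big)^2\|\pi_q\|^2=\frac{A_q^2}{A_q^+}\|\pi_q\|^2\le2\epsilon.
\]
Lemma~\ref{lem:step}(b) with $u=y_q$, the Lipschitz continuity of $\nabla f$, and \eqref{eq:fail} now give
\[
\frac{\|v_{q+1}\|^2}{9M_q}\le\phi(y_q)-\phi(y_{q+1})+\frac{M_q+L}2\|y_q-\tx_q\|^2\le\Big(2+\frac L{M_q}\Big)\epsilon.
\]
Hence $\|v_{q+1}\|\le21\sqrt{L\epsilon}\le3\sqrt L\,T\varrho$, and so $m_q\le\bar\kappa$.

We conclude that $T\sum_{i<N}m_i\delta_i\le1/100$, contrary to Lemma~\ref{lem:fail}. Therefore $T^2\bar\kappa>1/200$. This means that $\kappa_0T^2>1/400$ or $\kappa_1\sqrt L\,\varrho\,T^3>1/1200$, and either inequality implies the claim.
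\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:pln}:}
Suppose that $k$ iterations have been performed without stopping. Theorem~\ref{thm:main}(d) with $\Gamma=L$ gives $k\le60(K_0+t_k\sqrt L)$, so we may assume that $\cG_k\ne\emptyset$. For $j<J$, let $\varrho_j>\hat\rho$ be the residual used in the test of cycle $j$. Lemmas \ref{lem:upper} and \ref{lem:pln} give $Q\le500\Delta/\hat\rho^2$ and
\[
F=\sum_{j\in{\cal F}}T_j^2\varrho_j^2\cdot\frac1{T_j\varrho_j^2}
\le500\Delta\left(\frac{20\sqrt{\kappa_0}}{\hat\rho^2}+\frac{11(\kappa_1\sqrt L)^{1/3}}{\hat\rho^{5/3}}\right).
\]
The theorem follows from the bound $t_k\le8\sqrt Q+6F$ in Lemma~\ref{lem:lower}. \qed

\section{Concluding remarks}\label{sec:end}

We have shown that the optimal stationarity rates for \eqref{eq:prob} remain valid when the global curvature constants are replaced by averages along the iterates. The method needs no problem constants and uses one resolvent evaluation per iteration. The numerical constants in the analysis have not been optimized, and we have not tested the method computationally.

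Two questions remain. First, we do not know whether the same rates can be attained by a method that, like AC-FISTA, never rejects a step. Second, Theorem~\ref{thm:main} tolerates outliers of any size in the upper-Lipschitz curvature, but it measures the lower curvature by a weighted arithmetic mean. It would be interesting to know whether a smaller mean, or a quantile, suffices there too.

\end{document}
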